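# Sign-based Random Reshuffling Without Memory: Acceleration and Its Exact Price

Claude

*Autonomous unpublished manuscript*

## Abstract

signSGD with random reshuffling (SignRR) can fail to converge because signs discard gradient magnitudes. Known repairs either store gradient information or add independent dither, and independent dither forfeits the speedup of reshuffling. We show that both costs can be avoided. Our method, SignRBD, compares each component gradient with a scalar threshold from a data-independent schedule that is balanced across epochs. For $n$ smooth nonconvex components with bounded gradient dissimilarity, its averaged $\ell_1$-stationarity after $T$ epochs is $\widetilde O(d^{2/3}n^{-1/6}T^{-1/3})$. This matches the guarantee of full-precision random reshuffling up to logarithms, whereas constant-step methods with independent uniform dither cannot beat $(nT)^{-1/4}$. We also determine the exact price of using one bit. In fixed dimension and for large $T$, the optimal constant-step rate over all data-independent threshold schedules is $\Theta((\log T)^{1/6}n^{-1/6}T^{-1/3})$. The logarithm is forced by the Roth–Halász theorem on irregularities of distribution. Under strong convexity we obtain $\widetilde O(1/(nT^2))$, which is optimal up to logarithms for data-independent thresholds, even with unlimited memory. The same construction preserves the reshuffling rates under stochastic rounding, natural compression and sparsification.

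## 1 Introduction

Consider the finite-sum problem
$$
\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=0}^{n-1}f_i(x), \tag{1.1}
$$
with smooth, possibly nonconvex components. Random reshuffling (RR) visits the components in a fresh random order in each epoch. After $T$ epochs its averaged gradient norm is $O(n^{-1/6}T^{-1/3})$ for large $T$, compared with $O((nT)^{-1/4})$ for SGD with replacement (Mishchenko et al., 2020; Nguyen et al., 2021). signSGD transmits one bit per gradient coordinate (Bernstein et al., 2018). Neither method stores past gradients, which accounts for much of their appeal.

Qin et al. (2023) showed that the two methods do not combine directly: SignRR fails on a strongly convex quadratic with two components. Their remedy, SignRVR, converges at rate $O(\sqrt{d/T})$. It requires an anchor point, a full-precision gradient at that point, and a second gradient evaluation per step. Its analysis applies to every order, and they left open how to take advantage of sampling without replacement.

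The standard memoryless remedy adds independent uniform noise, or *dither*, before taking the sign. This removes the bias, but the new noise does not cancel over an epoch. Sadiev et al. (2024) met the same obstacle for general unbiased compressors and therefore recommended compressing gradient differences, at the cost of stored reference vectors. This leads to the following question:

> *Can a sign method that stores no gradient information retain the acceleration of random reshuffling?*

It can, up to a logarithmic factor that we show to be necessary. The idea is to make the thresholds seen by each component cancel across epochs, just as reshuffling makes the component gradients cancel within an epoch.

**Our main contributions** are the following.

- We introduce SignRBD, which differs from SignRR by one scalar threshold per step. It attains the nonconvex guarantee of full-precision RR up to logarithms, including the dependence on $n$ and $d$ (Theorem 3.4). Bounded gradients are not required.
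- We prove lower bounds for all data-independent threshold schedules (Theorem 3.6). No such schedule of thresholds and stepsizes improves the exponent of $T$. For constant stepsizes, our upper and lower bounds agree in fixed dimension, including the logarithm.
- Under the Polyak–Łojasiewicz (PL) condition we prove the rate $\widetilde O(1/(nT^2))$. A lower bound matches it up to logarithms while allowing arbitrary memory, query points and outputs.
- We extend the upper bounds to monotone unbiased quantizers under the usual bounded-variance assumption (Theorem 4.1). Gradients can therefore be compressed directly in RR without losing its acceleration.

**Notation.** Let $[k]:=\{0,\dots,k-1\}$ and $N:=nT$. Steps are numbered consecutively across epochs, and step $k$ uses component $i_k$ at the point $x_k$. We write $\{v\}$ for the fractional part and $\oplus$ for bitwise exclusive-or, and set $\operatorname{sign}(0)=0$. Scalar maps act coordinatewise. For a random vector, $\|X\|_{\rm rms}:=(\mathbb E\|X\|_2^2)^{1/2}$. The letters $c,C$ denote positive universal constants that may change between lines.

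## 2 Related Work

**Sign-based SGD.** The bias of the sign map can be controlled by large batches (Bernstein et al., 2018), error feedback (Karimireddy et al., 2019), or variance reduction (Chzhen and Schechtman, 2023; Qin et al., 2023; Jiang et al., 2024, 2026). All of these accumulate gradient information. Randomized signs (Jin et al., 2020) and SignSGD+ (Chzhen and Schechtman, 2023) avoid this by using independent dither. SignSGD+ is the closest algorithm to ours: we keep its uniform threshold marginals and change their joint law.

**Random reshuffling.** Besides the nonconvex rate above, RR attains $\widetilde O(1/(nT^2))$ on strongly convex and PL problems (Ahn et al., 2020; Mishchenko et al., 2020). Liu (2026) treats smooth convex objectives. For RR with independent unbiased compression, the bound of Sadiev et al. (2024) contains a variance term of the same order as for SGD. Their DIANA-RR removes this term by storing a shift vector for each component.

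**Correlated randomness.** Low-discrepancy sequences have been used in stochastic approximation (Lapeyre et al., 1990) and in data augmentation for SGD (Lu et al., 2022). Correlated rounding has been used for repeated arithmetic (Wu, 2021) and across workers (Suresh et al., 2022). Our analysis freezes gradients over a window, in the spirit of Lu et al. (2022) and Koloskova et al. (2024). The additional difficulty is that a signed update is discontinuous in the iterate, and the iterate is correlated with future thresholds.

One of our two sequences is a randomization of the sequence of van der Corput (1935). The other adapts an idea of Dwivedi et al. (2019), who showed that small biases along Haar functions suffice for polylogarithmic discrepancy.

## 3 What Can and Cannot Be Guaranteed Without Memory

A *threshold method* is an iteration
$$
x_{k+1}=x_k-\gamma_k\operatorname{sign}\bigl(\nabla f_{i_k}(x_k)-\theta_k\bigr),\qquad k\in[N], \tag{3.1}
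$$
in which each epoch uses every component once. The schedule $(i_k,\gamma_k,\theta_k)_k$, with $\gamma_k\ge0$ and $\theta_k\in\mathbb R^d$, may have any joint law that does not depend on the functions $f_i$.

SignRR is the case $\theta_k=0$. SignRVR has the form (3.1) but is not a threshold method, because its thresholds $\nabla f_{i_k}(y)-\nabla f(y)$, with $y$ the anchor, are computed from the data.

### 3.1 The SignRBD algorithm

Fix an integer $h\ge1$ and group the epochs into *windows* of $W:=2^h$ epochs. We use one of two random sequences $u_0,\dots,u_{W-1}\in[0,1)$.

**Grid dither.** For $z=\sum_{\ell<h}z_\ell2^\ell\in[W]$, let $v(z):=\sum_{\ell<h}z_\ell2^{-\ell-1}$. Draw independent uniform variables $\phi\in[0,1)$ and $\kappa\in[W]$, and set
$$
u_s:=\{\phi+v(s\oplus\kappa)\}.
$$

**Tree dither.** For a dyadic interval $I$, let $Z_I$ be the number of earlier points in its left half minus the number in its right half. To generate the next point, start from $[0,1)$ and halve the current interval $h$ times. At $I$, choose the left half with probability
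$$
\frac12-\frac{\operatorname{sign}(Z_I)}{2h}.
$$
Then draw the point uniformly from the final interval.

> **Algorithm 1. Sign-based reshuffling with balanced dither (SignRBD)**
>
> **Require:** initialization $x_0$, stepsize $\gamma$, dither range $\lambda$, window length $W=2^h$, number of epochs $T$.
>
> **For** $t=0,\dots,T-1$:
>
> 1. Set $s=t\bmod W$. If $s=0$, draw a fresh independent sequence $(u^{(i)}_r)_{r\in[W]}$ for each $i\in[n]$.
> 2. Draw an independent uniform permutation $(i_{nt},\dots,i_{nt+n-1})$ of $[n]$.
> 3. For $k=nt,\dots,nt+n-1$, set
> $$x_{k+1}=x_k-\gamma\operatorname{sign}\bigl(\nabla f_{i_k}(x_k)-\lambda(2u^{(i_k)}_s-1)\mathbf 1\bigr).$$

Neither sequence reads the data, so both can be tabulated in advance, like a stepsize schedule. Grid dither needs only two random numbers per component and window.

### 3.2 A residual-free accelerated bound

The first two assumptions are those of Qin et al. (2023).

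**Assumption 3.1.** The infimum $f_*$ of $f$ is finite, and $f(x_0)-f_*\le\Delta$ for some $\Delta>0$.

**Assumption 3.2.** Each $\nabla f_i$ is $L$-Lipschitz in the Euclidean norm.

**Assumption 3.3.** For some $\sigma>0$, $\|\nabla f_i(x)-\nabla f(x)\|_\infty\le\sigma$ for all $i$ and $x$.

Assumption 3.3 holds with $\sigma=3/2$ in their counterexample for SignRR. Section 3.3 shows that no threshold method has a uniform vanishing guarantee without an assumption of this kind.

Our criterion is
$$
\mathcal G:=\frac1N\sum_{k\in[N]}\mathbb E\|\nabla f(x_k)\|_1 .
$$
To treat both sequences together, set
$$
(\tilde L,\Lambda):=\begin{cases}(L,\;h^{3/2})&\text{for tree dither},\\ (L\sqrt d,\;h^{1/2})&\text{for grid dither}.\end{cases}
$$

**Theorem 3.4.** *There is a universal $\zeta>0$ such that the following holds. Under Assumptions 3.1–3.3, run Algorithm 1 with $\lambda=2\sigma$ and $\gamma=\zeta\lambda/(\tilde LnW)$. Then, for all $n,d,T,h\ge1$,*
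$$
\mathcal G\le C\Bigl(\sqrt{d\,\mathcal E}+\frac{\mathcal E}{\sigma}\Bigr),
\qquad
\mathcal E:=\frac{\tilde L\Delta W}{T}+\frac{d\sigma^2\Lambda^2}{nW^2}. \tag{3.2}
$$

The noise term decays like $W^{-2}$, up to logarithms. With independent thresholds, or with sampling with replacement, the noise accumulated over a window would give $W^{-1}$.

**Corollary 3.5 (Tuned window).** *Suppose $Q:=d\sigma^2T/(n\tilde L\Delta)\ge2$, and take the least $h\ge1$ with $W^3\ge Q\Lambda^2$. Then*
$$
\mathcal G\le C\Bigl(\frac{d^2L\Delta\sigma}{\sqrt n\,T}\Bigr)^{1/3}\times
\begin{cases}(\log Q)^{1/2}&\text{for tree dither},\\ d^{1/6}(\log Q)^{1/6}&\text{for grid dither}.\end{cases} \tag{3.3}
$$

The two sequences serve different purposes. Grid dither has the smaller discrepancy and gives the optimal logarithm. It is also predictable, so a change in the gradient might concentrate on the coordinates that lie close to their next threshold. Our analysis pays a factor $\sqrt d$ in the smoothness constant for this possibility.

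Tree dither is balanced but *unpredictable*: given the entire past, its next point has density at most $3$. The conditional mean of the signed update is then Lipschitz in the gradient, which removes the extra dimension factor.

### 3.3 Why the logarithm is unavoidable

For a threshold method started at $x_0=0$, let $\mathcal G^*$ be the supremum of $\mathcal G$ over all instances satisfying Assumptions 3.1–3.3. The schedule may depend on $n,d,T,L,\Delta,\sigma$. Put $\rho:=d\sigma^2/(L\Delta)$.

**Theorem 3.6.** *Let $n\ge3$.*

*(a) If $N\ge\max\{\sqrt\rho,1/\rho\}$, every threshold method satisfies*
$$
\mathcal G^*\ge c\Bigl(\frac{d^2L\Delta\sigma}{nT}\Bigr)^{1/3}.
$$

*(b) If $T\ge\max\{n,\rho,1/\rho\}^{24}$, every threshold method with a deterministic constant stepsize satisfies*
$$
\mathcal G^*\ge c\Bigl(\frac{d^2L\Delta\sigma}{\sqrt n\,T}\Bigr)^{1/3}(\log T)^{1/6}.
$$

*(c) Suppose the stepsize is a deterministic constant, and the thresholds in each coordinate are i.i.d. uniform on $[-\lambda,\lambda]$ with $\lambda\ge\sigma$. If $N\ge C\max\{\rho,1/\rho\}$, then*
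$$
\mathcal G^*\ge c\Bigl(\frac{d^3L\Delta\sigma^2}{nT}\Bigr)^{1/4}.
$$

Part (b) and Corollary 3.5 identify the minimax rate of constant-step threshold methods. For $n\ge3$ and all sufficiently large $T$, it is
$$
\Theta\!\left(\Bigl(\frac{L\Delta\sigma\sqrt{\log T}}{\sqrt n\,T}\Bigr)^{1/3}\right), \tag{3.4}
$$
with constants that depend only on $d$. Full-precision RR attains the same expression without the logarithm (Theorem 4.1 with $\omega=\tau=0$). Relative to that guarantee, discarding magnitudes costs exactly a factor $(\log T)^{1/6}$.

Part (c) shows that the improvement over independent dither is polynomial in $T$. Taking $\rho=N^2$ in part (a) gives $\mathcal G^*\ge c\sqrt{dL\Delta}$, so Assumption 3.3 cannot simply be dropped.

### 3.4 A fast rate under the PL condition

**Corollary 3.7.** *In addition to Assumptions 3.1–3.3, suppose $\|\nabla f(x)\|_2^2\ge2\mu(f(x)-f_*)$ for all $x$ and some $\mu>0$. Use grid dither, the parameters of Theorem 3.4, and a suitable $W=\Theta(T/\log N)$. If $T/\log N$ is sufficiently large, the iterate $\hat x$ at the end of the last complete window satisfies*
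$$
\mathbb Ef(\hat x)-f_*=O\Bigl(\frac{\log^3N}{nT^2}\Bigr).
$$
*The implied constants depend only on $d,L,\mu,\sigma,\Delta$.*

Here memory cannot help by more than logarithms as long as the thresholds remain data-independent.

**Proposition 3.8.** *Let $n\ge3$ and $d=1$, and let the epoch permutations and thresholds have a data-independent law. Suppose an algorithm observes only this schedule and the signs $\operatorname{sign}(f_{i_k}'(x_k)-\theta_k)$, but chooses its query points and its output $\hat x$ by arbitrary randomized rules. Then some instance with $\frac12$-strongly convex, $\frac32$-smooth components satisfies Assumption 3.3, $f(0)-f_*\le\sigma^2$, and*
$$
\mathbb Ef(\hat x)-f_*\ge \frac{c\,\sigma^2}{nT^2}.
$$

## 4 Balanced Dither for General Quantizers

Let $q_j(v,u)$ quantize coordinate $j$, using a seed $u\in[0,1)$. We require that

1. $q_j(v,u)$ is nondecreasing in $v$;
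2. $\int_0^1q_j(v,u)\,du=v$;
3. the total variation of $u\mapsto q_j(v,u)$ is at most $\omega|v|+\tau$.

Three common quantizers satisfy these conditions.

- Stochastic rounding, $q_j=\tau\lfloor v/\tau+u\rfloor$, has $\omega=0$.
- Natural compression (Horváth et al., 2022), which rounds randomly to a neighboring signed power of two, has $(\omega,\tau)=(1,0)$.
- The sparsifier $q_j=(d/r)\,v\,\mathbf 1[\{u+j/d\}<r/d]$, which keeps $r$ coordinates, has $(\omega,\tau)=(2d/r,0)$.

Replace the update in Algorithm 1 by
$$
x_{k+1}=x_k-\eta\,q\bigl(\nabla f_{i_k}(x_k),u_s^{(i_k)}\bigr). \tag{4.1}
$$

**Theorem 4.1.** *Suppose Assumptions 3.1 and 3.2 hold and $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|_2^2\le\sigma_2^2$ for all $x$. Run (4.1) with tree dither, $\eta=\zeta/(LnW)$ and $W\ge\omega h^{3/2}/(\zeta\sqrt n)$, where $\zeta$ is a small universal constant. With $\bar\sigma:=\sigma_2+h^{3/2}(\omega\sigma_2+\tau\sqrt d)$,*
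$$
\frac1N\sum_{k\in[N]}\mathbb E\|\nabla f(x_k)\|_2^2\le C\Bigl(\frac{L\Delta W}{T}+\frac{\bar\sigma^2}{nW^2}\Bigr).
$$
*Under the PL condition, the iterate after $J$ complete windows satisfies*
$$
\mathbb Ef(x_{nWJ})-f_*\le\Delta e^{-\zeta\mu J/L}+\frac{C\bar\sigma^2}{\mu nW^2}.
$$

For large $T$, tuning $W$ gives $\widetilde O\bigl((L\Delta\bar\sigma/(\sqrt nT))^{2/3}\bigr)$ and $\widetilde O\bigl(L^2\bar\sigma^2/(\mu^3nT^2)\bigr)$, respectively. These are the rates of uncompressed RR with $\bar\sigma$ in place of $\sigma_2$.

## 5 Conclusions

Balancing the thresholds of each component across epochs removes the bias of SignRR and retains the acceleration of reshuffling, without storing any gradient. Thresholds cannot be balanced perfectly, and the Roth–Halász theorem determines the resulting loss (3.4).

Our results require a dissimilarity bound and horizon-tuned parameters. They do not improve on the $T^{-1/2}$ rate of SignRVR; Theorem 3.6(a) shows that no threshold method can reach that rate. The nonconvex lower bounds concern the averaged gradient norm, and the sharp one requires a constant stepsize and a long horizon. It remains open whether the optimal logarithm and the optimal dimension dependence in (3.3) can be attained together.

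## Appendix A. Proofs of the Main Results

Three lemmas underlie the upper bounds. For a sequence $(u_s)$ and $p\in[0,1]$, define its discrepancy by
$$
D_t(p):=\sum_{s<t}\bigl(\mathbf 1[u_s<p]-p\bigr).
$$

**Lemma A.1 (Balanced sequences).** *Let $0\le t\le W$ and $p\in[0,1]$. Both sequences satisfy $\mathbb ED_t(p)=0$.*

*(i) For tree dither, $\mathbb ED_t(p)^2\le7h^3$. Given $u_0,\dots,u_{s-1}$, the point $u_s$ has density at most $3$.*

*(ii) For grid dither, $\mathbb ED_t(p)^2\le5h$. If $s$ is uniform on $[W]$ and independent of $(\phi,s\oplus\kappa)$, then $\mathbb E[D_s(p)^4\mid\phi]\le Ch^2$.*

*Proof.* (i) The density is at most $(1+1/h)^h<3$.

Give each dyadic interval its own independent stream of randomness. Indexed by visits to $I$, the counter $Z_I$ is a Markov chain started at $0$, with a symmetric law. The number of visits to $I$ before time $t$ depends only on the streams of its strict ancestors.

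Put $\alpha=1/(2h)$. One transition $Z\to Z'$ satisfies
$$
\mathbb E[\cosh(\alpha Z')\mid Z]=\cosh\alpha\,\cosh(\alpha Z)-2\alpha\sinh\alpha\,\sinh(\alpha|Z|)\le(1-\alpha^2)\cosh(\alpha Z)+4\alpha^2 .
$$
Here we used $\sinh|v|\ge\cosh v-1$, $\cosh\alpha\le1+\alpha^2$ and $\alpha\le\sinh\alpha\le2\alpha$. By induction, $\mathbb E\cosh(\alpha Z_I)\le4$ at every time. Hence $\mathbb EZ_I^2\le24h^2$.

Let $\psi_I$ equal $1$ on the left half of $I$, $-1$ on its right half, and $0$ elsewhere. The Haar expansion gives
$$
\mathbf 1[u<p]-p=\sum_Ic_I\psi_I(u)+r(u),\qquad |c_I|\le\tfrac12 .
$$
The sum runs over at most $h$ nested intervals. The remainder $r$ is centered, bounded by $1$, and supported on one dyadic interval of length $2^{-h}$. Thus
$$
D_t(p)=\sum_Ic_IZ_I+\sum_{s<t}r(u_s).
$$

Each $Z_I$ is centered given the streams of its strict ancestors, and the last sum is centered given all halving choices. The terms are therefore centered and orthogonal. Since $\mathbb EZ_I=0$ for every $I$, an interval of length $2^{-h}$ receives $t2^{-h}\le1$ points in expectation. The last sum thus has second moment at most $1$, and $\mathbb ED_t(p)^2\le6h^3+1$.

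(ii) For $G\subseteq[W]$, let $e(G):=\sum_{z\in G}(\mathbf 1[\{\phi+v(z)\}<p]-p)$. Call $G$ an $\ell$-block if it is obtained by fixing all binary digits of index at least $\ell$. The points of an $\ell$-block form a translate of $2^{-\ell}\mathbb Z$ modulo $1$. As a function of $\phi$, therefore, $e(G)$ is bounded by $1$, has mean zero and period $2^{-\ell}$, and is piecewise constant with at most $2^{\ell+1}$ jumps.

Given $\kappa$, the set $\{s\oplus\kappa:s<t\}$ is a disjoint union of at most $h$ blocks of distinct sizes. Let $G$ and $G'$ be an $\ell$-block and an $\ell'$-block with $\ell<\ell'$. The product $e(G)e(G')$ integrates to zero over every cell of length $2^{-\ell'}$ on which $e(G)$ is constant. Hence $|\mathbb E_\phi\, e(G)e(G')|\le2^{\ell+1-\ell'}$. Summing gives $\mathbb ED_t(p)^2\le5h$.

For the last claim, put $z=s\oplus\kappa$. Let $G_\ell$ consist of the labels whose highest digit differing from $z$ is digit $\ell$. Then
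$$
D_s(p)=\sum_{\ell<h}s_\ell\,e(G_\ell).
$$
The blocks $G_\ell$ and the singleton $z$ partition $[W]$, so $|\sum_\ell e(G_\ell)|\le2$. Given $(\phi,z)$, the digits $s_\ell$ are independent fair bits. Thus $D_s(p)$ has conditional mean at most $1$ in absolute value and conditional centered fourth moment at most $Ch^2$. ∎

**Setup for one window.** Condition on everything before the window. Let $y$ be its first iterate, and renumber its steps $0,\dots,K-1$, where $K:=nW$. Set
$$
g:=\nabla f(y),\qquad \eta:=\frac\gamma\lambda=\frac{\zeta}{\tilde LK},\qquad a:=\sigma\Lambda\sqrt{nd}.
$$
Write $u_l$ for the dither value used at step $l$, and let $q(v,u):=\lambda\operatorname{sign}(v-\lambda(2u-1))$. Then $\int_0^1q(v,u)\,du=\operatorname{clip}(v)$, the projection of $v$ onto $[-\lambda,\lambda]$. Define
$$
\bar g:=\frac1n\sum_i\operatorname{clip}(\nabla f_i(y)),\qquad \delta_l:=\nabla f_{i_l}(x_l)-\nabla f_{i_l}(y),
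$$
$$
A_k:=\sum_{l<k}\bigl(q(\nabla f_{i_l}(y),u_l)-\bar g\bigr),\qquad
\beta_l:=q(\nabla f_{i_l}(x_l),u_l)-q(\nabla f_{i_l}(y),u_l),\qquad B_k:=\sum_{l<k}\beta_l .
$$
Thus $A_k$ is the noise with gradients frozen at $y$, $B_k$ is the effect of moving the iterate, and
$$
x_k-y=-\eta(k\bar g+A_k+B_k). \tag{A.1}
$$
Finally, let $M:=\max_{k\le K}\|A_k+B_k\|_{\rm rms}$ and $R:=\max_{k\le K}\|x_k-y\|_{\rm rms}$. Both are finite, and $R\le\eta(K\|\bar g\|_2+M)$.

**Lemma A.2 (Noise in one window).** *If $\zeta\le1/12$, then $M\le C(\zeta K\|\bar g\|_2+a)$, with $C$ independent of $\zeta$.*

*Proof.* **Frozen noise.** Let $t_i$ be the number of visits to component $i$ before step $k$, and let $p_{ij}:=(1+\operatorname{clip}(\partial_jf_i(y))/\lambda)/2$. Almost surely,
$$
A_{k,j}=\sum_{l<k}\bigl(\operatorname{clip}(\partial_jf_{i_l}(y))-\bar g_j\bigr)+2\lambda\sum_iD^{(i)}_{t_i}(p_{ij}). \tag{A.2}
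$$
Complete epochs contribute zero to the first sum. What remains is a sample without replacement from a centered population bounded by $2\sigma$, so its second moment is at most $4n\sigma^2$. Given the permutations, the terms of the second sum are independent and centered. Lemma A.1 gives $\|A_k\|_{\rm rms}\le Ca$.

**Tree dither.** Let $\mathcal F_l$ be generated by the permutations and $u_0,\dots,u_{l-1}$. Monotonicity of $q$ implies $\int_0^1|q(v',u)-q(v,u)|\,du\le|v'-v|$. The density bound therefore gives
$$
\mathbb E[|\beta_{l,j}|\mid\mathcal F_l]\le3|\delta_{l,j}|. \tag{A.3}
$$
Since $|\beta_{l,j}|\le2\lambda$, also $\mathbb E\|\beta_l\|_2^2\le6\lambda\sqrt d\,LR$. Splitting $B_k$ into its predictable part and a martingale yields
$$
\|B_k\|_{\rm rms}\le3KLR+(6\lambda\sqrt d\,KLR)^{1/2}\le6KLR+\tfrac12\lambda\sqrt d .
$$
Hence $M\le Ca+6\zeta(K\|\bar g\|_2+M)$, which proves the claim.

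**Grid dither.** Index the steps by pairs $(z,i)\in[W]\times[n]$, where step $(z,i)$ is the visit to component $i$ in epoch $z\oplus\kappa_i$ of the window. Fix a coordinate $j$. The distance from the frozen gradient to the threshold is
$$
r_{z,i}:=\bigl|\lambda(2\{\phi_i+v(z)\}-1)-\partial_jf_i(y)\bigr|,
$$
which depends only on $\phi_i$.

The thresholds of component $i$ lie in the grid $\partial_jf_i(y)+\frac{2\lambda}W(\mathbb Z+U_i)$, where the $U_i$ are independent and uniform on $(0,1)$. For $w\ge0$, the number of points of $\mathbb Z+U_i$ in $[-w,w]$ is
$$
2\lfloor w\rfloor+\mathbf 1[U_i\le\{w\}]+\mathbf 1[1-U_i\le\{w\}].
$$
Consequently, simultaneously for all $r\ge0$,
$$
\#\{(z,i):r_{z,i}\le r\}\le \frac{Kr}{\lambda}+Y_j,\qquad
Y_j:=2\sup_{p\in[0,1]}\bigl|\#\{i:U_i\le p\}-np\bigr|. \tag{A.4}
$$
The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that $\mathbb P(Y_j>2t)\le2e^{-2t^2/n}$. Thus $\mathbb EY_j^2\le4n$.

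Let $B^*:=\max_k\|B_k\|_2$ and $P:=K\|\bar g\|_2+B^*$. By (A.1), a nonzero $\beta_{l,j}$ at step $l=(z,i)$ requires $r_{z,i}\le L\eta(P+\|A_l\|_2)$. Let $X_j$ count the steps with $r_{z,i}\le2L\eta\|A_l\|_2$. Every other step with $\beta_{l,j}\ne0$ has $r_{z,i}\le2L\eta P$. By (A.4) and $\zeta=\eta KL\sqrt d$,
$$
B^*\le4\zeta P+2\lambda\Bigl(\sum_j(X_j+Y_j)^2\Bigr)^{1/2}. \tag{A.5}
$$

To bound $X_j$, we first show that for all $z,i,i'$,
$$
\mathbb E\bigl[\|A_{(z,i)}\|_2^4\mid\phi_i,\phi_{i'}\bigr]\le Ca^4. \tag{A.6}
$$
Consider one coordinate of (A.2) at step $(z,i)$. Given the position of $i$ in its epoch, the first sum is a sample without replacement from the other components, with mean at most $2\sigma$ in absolute value. Hoeffding's inequality, which also holds without replacement (Hoeffding, 1963), bounds its fourth moment by $C\sigma^4n^2$.

The epoch $s=z\oplus\kappa_i$ satisfies the hypothesis of Lemma A.1(ii) for every component, including $i$. Each component has had $s$ or $s+1$ visits, so each discrepancy in (A.2) has conditional fourth moment at most $Ch^2$. Given also $s$ and the permutations, the discrepancies of the components other than $i,i'$ are independent and centered, with variances at most $5h$. The sum of all discrepancies therefore has conditional fourth moment at most $Cn^2h^2$. Minkowski's inequality over the coordinates proves (A.6).

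Now put $r_0:=2L\eta a$ and $w(r):=\min\{1,r_0^2/r^2\}$. Then
$$
X_j\le\sum_{z,i}w(r_{z,i})\Bigl(1+\frac{\|A_{(z,i)}\|_2^2}{a^2}\Bigr).
$$
By Cauchy–Schwarz,
$$
X_j^2\le\sum_{z',i'}\sum_{z,i}w(r_{z',i'})\,w(r_{z,i})\Bigl(1+\frac{\|A_{(z,i)}\|_2^2}{a^2}\Bigr)^2 .
$$
The two weights depend only on $(\phi_i,\phi_{i'})$, so (A.6) gives $\mathbb EX_j^2\le C\,\mathbb E\bigl(\sum_{z,i}w(r_{z,i})\bigr)^2$. Integrating (A.4) against $-w'(r)\,dr$ shows that
$$
\sum_{z,i}w(r_{z,i})\le\frac{2Kr_0}{\lambda}+Y_j=2\zeta\sqrt{nh}+Y_j .
$$
Hence $\mathbb EX_j^2\le Cnh$. Substituting into (A.5) gives
$$
\|B^*\|_{\rm rms}\le4\zeta\bigl(K\|\bar g\|_2+\|B^*\|_{\rm rms}\bigr)+Ca,
$$
which completes the proof. ∎

**Lemma A.3 (Descent over one window).** *Let $H:=\sum_j|g_j|\min\{|g_j|,\sigma\}$ and $\nu:=a/K$. For a sufficiently small universal $\zeta$,*
$$
\mathbb Ef(x_K)\le f(y)-\frac{\zeta}{2\tilde L}\,(H-C\nu^2),\qquad LR\le C(\sqrt H+\nu). \tag{A.7}
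$$

*Proof.* The map $v\mapsto\frac1n\sum_i\operatorname{clip}(v+\partial_jf_i(y)-g_j)$ is nondecreasing, $1$-Lipschitz and bounded by $2\sigma$. It is the identity on $[-\sigma,\sigma]$, and its value at $g_j$ is $\bar g_j$. Hence
$$
\langle g,\bar g\rangle\ge H,\qquad\|\bar g\|_2^2\le2H .
$$
Lemma A.2 now gives $R\le C\eta K(\sqrt H+\nu)$, which proves the second claim. It also gives $M+KLR\le CK(\zeta\sqrt H+\nu)$.

Let $S:=\{j:|g_j|\le6\sigma\}$, so that $\sum_{j\in S}g_j^2\le6H$. For $j\notin S$, every frozen sign equals $\operatorname{sign}(g_j)$, so $A_{K,j}=0$. For such $j$, a nonzero $\beta_{l,j}$ requires $|\delta_{l,j}|\ge|g_j|-3\sigma\ge|g_j|/2$. Thus $|g_j\beta_{l,j}|\le8\sigma|\delta_{l,j}|$. Since $\sigma^2|S^c|\le H$, we obtain
$$
\mathbb E|\langle g,A_K+B_K\rangle|\le\sqrt{6H}\,M+8\sqrt H\,KLR\le CK\sqrt H(\zeta\sqrt H+\nu).
$$
By smoothness and (A.1),
$$
\mathbb Ef(x_K)\le f(y)-\eta K\Bigl[H-C\sqrt H(\zeta\sqrt H+\nu)-C\zeta(H+\nu^2)\Bigr].
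$$
Take $\zeta$ small and apply Young's inequality to $\nu\sqrt H$. ∎

### A.1 Proof of Theorem 3.4 and Corollary 3.5

Splitting the coordinates at $|g_j|=\sigma$ gives $\|g\|_1\le\sqrt{dH}+H/\sigma$. By (A.7), every iterate in the window therefore satisfies
$$
\mathbb E\|\nabla f(x_k)\|_1\le\|g\|_1+\sqrt d\,LR\le C\bigl(\sqrt{dH}+H/\sigma+\sqrt d\,\nu\bigr). \tag{A.8}
$$
Note that $\nu^2=d\sigma^2\Lambda^2/(nW^2)$.

Let $H_w$ be the value of $H$ in window $w$. Let $\bar H$ be the average of $\mathbb EH_w$, weighting each window by its share of the $N$ steps. If $W\le T$, complete the last window for the purpose of analysis and telescope (A.7) over the resulting $J\le2T/W$ windows:
$$
\bar H\le\frac WT\sum_w\mathbb EH_w\le\frac WT\Bigl(\frac{2\tilde L\Delta}{\zeta}+CJ\nu^2\Bigr)\le C\mathcal E .
$$
If $W>T$, there is one window and $\bar H\le\|\nabla f(x_0)\|_2^2\le2L\Delta\le2\mathcal E$. Averaging (A.8) and applying Jensen's inequality proves (3.2).

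For the corollary, minimality of $h$ gives $h\le C\log Q$ and $W\le C(Q\Lambda^2)^{1/3}$. Moreover,
$$
\mathcal E=\frac{\tilde L\Delta}{T}\Bigl(W+\frac{Q\Lambda^2}{W^2}\Bigr)\le\frac{2\tilde L\Delta W}{T}=\frac{2d\sigma^2W}{nQ}\le Cd\sigma^2 .
$$
Hence $\mathcal E/\sigma\le C\sqrt{d\mathcal E}$. Substituting the bound on $W$ proves (3.3). ∎

### A.2 Proof of Theorem 3.6

We use two classical results.

**Halász's theorem** (Halász, 1981) extends the $L^2$ bound of Roth (1954) to $L^1$. For any $m\ge2$ points in $[0,1]^2$,
$$
\int_0^1\!\!\int_0^1\bigl|\#\{\text{points in }[0,p)\times[0,p')\}-mpp'\bigr|\,dp\,dp'\ge c\sqrt{\log m}.
$$
Applied to the points $(u_s,s/m)$, it shows that every sequence in $[0,1]$ satisfies
$$
\sum_{t=1}^m\int_0^1|D_t(p)|\,dp\ge m\bigl(c\sqrt{\log m}-1\bigr). \tag{A.9}
$$

**Whitney's inequality in $L^1$** (see DeVore and Lorentz, 1993) states that, for an integrable function $F$ on a bounded interval $I$,
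$$
\inf_{\ell\text{ affine}}\int_I|F-\ell|\le C\sup_{t>0}\int_{\{u:\,u,\,u+2t\in I\}}|F(u)-2F(u+t)+F(u+2t)|\,du .
$$

Take $I:=[-\sigma/4,\sigma/4]$ and write $\operatorname{dist}(F):=\sigma^{-1}\inf_{\ell\text{ affine}}\int_I|F-\ell|$. The next lemma shows that responses to zero-sum inputs can cancel only if each response is nearly affine.

**Lemma A.4 (Zero-sum offsets).** *For $n\ge3$, there is a random $b\in[-\sigma,\sigma]^n$ with $\sum_ib_i=0$ and marginal densities at most $C/\sigma$ such that, for all bounded measurable $F_i$,*
$$
\mathbb E\Bigl|\sum_iF_i(b_i)\Bigr|\ge\frac c{\sqrt n}\sum_i\operatorname{dist}(F_i).
$$

*Proof.* Partition $[n]$ into groups of size $3$, $4$ or $5$. Independently for each group $G$, draw $(b_i)_{i\in G}$ uniformly from the zero-sum section of $[-\sigma,\sigma]^G$. The density bound follows by scaling.

Let $Z_G:=\sum_{i\in G}F_i(b_i)$, and let $Z'_G$ be independent copies. Symmetrization, Khintchine's inequality and Cauchy–Schwarz give
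$$
\mathbb E\Bigl|\sum_GZ_G\Bigr|\ge c\,\mathbb E\Bigl(\sum_G(Z_G-Z_G')^2\Bigr)^{1/2}\ge\frac c{\sqrt n}\sum_G\mathbb E|Z_G-\mathbb EZ_G|.
$$
It remains to show that $\operatorname{dist}(F_i)\le C\,\mathbb E|Z_G-\mathbb EZ_G|$ for each $i\in G$. Relabel $G$ so that $i=1$, and fix $0<t\le\sigma/4$. Let $u,u+2t\in I$, and let $v$ and the coordinates $b_r$ with $r\ge4$ range over $[-\sigma/8,\sigma/8]$. For $e,e'\in\{0,1\}$, consider
$$
b_1=u+(e+e')t,\qquad b_2=v-et,\qquad b_3=-u-v-\sum_{r\ge4}b_r-e't .
$$
All four points lie in the section. The alternating sum of $Z_G-\mathbb EZ_G$ over them equals $F_1(u)-2F_1(u+t)+F_1(u+2t)$.

In the coordinates other than $b_3$, the law of the group has density at least $(2\sigma)^{1-|G|}$ on its support. Integrating over the free variables therefore bounds the integral in Whitney's inequality by $C\sigma\,\mathbb E|Z_G-\mathbb EZ_G|$. ∎

**Reduction to one dimension.** On a separable instance, each coordinate runs a one-dimensional threshold method. Choose a hard instance for each coordinate with gap $\Delta/d$, and add the resulting bounds. This leaves $\rho$ unchanged, so it suffices to treat $d=1$.

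Let $\varepsilon$ be the claimed lower bound, with a small leading constant $c_0$, and suppose $\mathcal G^*\le\varepsilon$. In each of the three parts, the condition on the horizon implies $\varepsilon\le c_0\min\{\sigma,\sqrt{L\Delta}\}$. The bound $\mathcal G\le\varepsilon$ also holds on average over random instances drawn independently of the schedule. Below, $b$ is as in Lemma A.4, and $c,C$ do not depend on $c_0$.

Call step $k$ *active* if $|\theta_k|\le\sigma/8$, and set
$$
\Gamma:=\mathbb E\sum_{k\le N-2}\gamma_k\mathbf 1[k\text{ is active}].
$$

**Step 1: the active steps must have large total length.** Put $r=4\varepsilon$ and $R_0=\Delta/r$. Define $f^\pm$ by letting $(f^\pm)'(x)$ be the projection of $r(x\mp R_0)/R_0$ onto $[-r,r]$. Let $f_i^\pm(x):=f^\pm(x)+b_ix/16$. Both instances are admissible, because their gap is $\Delta/2$ and their smoothness constant is $r^2/\Delta\le L$.

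Run the method on both instances with the same schedule. The two signs at step $k$ agree unless $|\theta_k-b_{i_k}/16|\le r$. Since $r\le\sigma/16$, this requires an active step. Given the schedule, it has probability at most $Cr/\sigma$. Thus $\mathbb E|x_k^+-x_k^-|\le Cr\Gamma/\sigma$ for all $k\in[N]$.

By the triangle inequality,
$$
|(f^+)'(x_k^+)|+|(f^-)'(x_k^-)|\ge r\bigl(1-|x_k^+-x_k^-|/R_0\bigr).
$$
The time-averaged expectation of the left side is at most $2\varepsilon=r/2$. Therefore
$$
\Gamma\ge c\,\sigma\Delta/\varepsilon^2. \tag{A.10}
$$

**Step 2: proof of (a).** Take $f_i(x)=\frac L2x^2+b_ix$, so that $f'(x)=Lx$. Given the schedule, each $x_k$ has finitely many possible values, and $b_{i_k}$ has a density. Almost surely, then, no sign is zero, and $|x_k|+|x_{k+1}|\ge\gamma_k$. Hence
$$
\Gamma\le\mathbb E\sum_{k\le N-2}\gamma_k\le2N\varepsilon/L. \tag{A.11}
$$
With (A.10), this gives $\varepsilon^3\ge cL\Delta\sigma/N$, a contradiction for small $c_0$.

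**Step 3: proof of (b).** Keep the instance of Step 2. For a constant stepsize, (A.11) gives $\gamma\le4\varepsilon/L$. Let $m:=\lfloor T^{1/12}\rfloor$. The condition on $T$ implies $\varepsilon/\sigma\le T^{-1/4}$, and hence
$$
n^2\le m\le T,\qquad nm\le\sqrt{\sigma/\varepsilon}. \tag{A.12}
$$
We may assume that $m$ exceeds a large universal constant. Otherwise $n$ and $T$ are bounded, and (b) follows from (a).

Cut the $N$ steps into blocks at all indices in a uniformly random residue class modulo $nm$. There are at most $3T/m$ blocks. Let $k_0$ be the first step of the block containing $k$, and define
$$
F_{i,k}(v):=\sum_{k_0\le l<k,\ i_l=i}\operatorname{sign}(v-\theta_l),\qquad S_k:=\sum_iF_{i,k}(b_i).
$$
We bound $\sum_k\mathbb E|S_k|$ from both sides.

*Upper bound.* The sign used at step $l$ differs from $\operatorname{sign}(b_{i_l}-\theta_l)$ only if $|b_{i_l}-\theta_l|\le L|x_l|$. Split this event according to whether $L|x_l|\le\sqrt{\varepsilon\sigma}$. The density bound and Markov's inequality show that the expected number of such steps is at most $CN\sqrt{\varepsilon/\sigma}$.

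If $\Phi$ of these steps lie in the block of $k$, then $\gamma|S_k|\le|x_k|+|x_{k_0}|+2\gamma\Phi$. Each positive index starts a block with probability $1/(nm)$, and $x_0=0$. Using (A.12) and $\gamma\le4\varepsilon/L$,
$$
\gamma\sum_k\mathbb E|S_k|\le\frac{2N\varepsilon}{L}+C\gamma\,nm\,N\sqrt{\varepsilon/\sigma}\le\frac{CN\varepsilon}{L}. \tag{A.13}
$$

*Lower bound.* Fix the schedule, a block, and a component $i$ with $m_i$ active steps in that block. Draw $\alpha$ uniformly from $[-\sigma/4,-\sigma/8]$ and, independently, $\alpha'$ uniformly from $[\sigma/8,\sigma/4]$. List in order the $m'\ge m_i$ thresholds of component $i$ in the block that fall in $[\alpha,\alpha']$, and rescale this interval to $[0,1]$. Let $D_t$ be the discrepancy of the resulting sequence, and write $\|D_t\|:=\int_0^1|D_t(p)|\,dp$.

If $t(k)$ of these thresholds precede step $k$, then for almost all $(\alpha,\alpha',p)$,
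$$
2D_{t(k)}(p)=F_{i,k}\bigl((1-p)\alpha+p\alpha'\bigr)-(1-p)F_{i,k}(\alpha)-pF_{i,k}(\alpha').
$$
Subtracting an affine function from $F_{i,k}$ does not change the right side. Consequently,
$$
\mathbb E_{\alpha,\alpha'}\|D_{t(k)}\|\le C\operatorname{dist}(F_{i,k}).
$$

For $2\le t\le m'-1$, the $t$-th listed threshold occurs in an epoch that lies entirely in the block, and these epochs are distinct. At all $n$ steps of that epoch, $t(k)\in\{t-1,t\}$, so $\|D_{t(k)}\|\ge\|D_t\|-1$. Also $\|D_1\|\le1$. If $m_i\ge\sqrt m$, (A.9) therefore gives
$$
\sum_{k\in\text{block}}\|D_{t(k)}\|\ge n\sum_{t=1}^{m'-1}\bigl(\|D_t\|-1\bigr)\ge c\,n\,m_i\sqrt{\log m}.
$$
It follows that, for every value of $m_i$,
$$
\sum_{k\in\text{block}}\operatorname{dist}(F_{i,k})\ge c\,n\sqrt{\log m}\,(m_i-\sqrt m).
$$
Sum over components and blocks, apply Lemma A.4, and take expectations:
$$
\gamma\sum_k\mathbb E|S_k|\ge c\sqrt{n\log m}\,\Bigl(\Gamma-\frac{3\gamma N}{\sqrt m}\Bigr). \tag{A.14}
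$$

By (A.12), $n\log m\le m$. Combining (A.13), (A.14) and $\gamma\le4\varepsilon/L$ gives $\Gamma\sqrt{n\log m}\le CN\varepsilon/L$. With (A.10),
$$
\varepsilon^3\ge c\,\frac{L\Delta\sigma\sqrt{\log T}}{\sqrt n\,T},
$$
a contradiction for small $c_0$.

**Step 4: proof of (c).** Take $f_i(x)=\frac L2x^2$ for all $i$, and let $m:=\lfloor(\sigma/(12\varepsilon))^2\rfloor$. We have $1\le m\le N/2$, provided the constant in the hypothesis on $N$ is large enough in terms of $c_0$.

Step $l$ equals $\gamma\operatorname{sign}(\theta_l)$ unless $|\theta_l|\le L|x_l|$. Since $\theta_l$ is independent of $x_l$, this exception has probability at most $L\,\mathbb E|x_l|/\sigma$. A sum of $m$ independent fair signs has expected absolute value at least $\sqrt{m/2}$. Applying this to $x_{k+m}-x_k$ and summing over $k<N-m$ gives
$$
\frac N2\,\gamma\sqrt{\frac m2}\le\frac{2N\varepsilon}L+\frac{2\gamma mN\varepsilon}{\sigma}\le\frac{2N\varepsilon}L+\frac{\gamma N\sqrt m}{6}.
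$$
Hence $\gamma\le C\varepsilon^2/(L\sigma)$. Since $\Gamma\le\gamma N$, (A.10) yields $\varepsilon^4\ge cL\Delta\sigma^2/N$, again a contradiction. ∎

### A.3 Proof of Corollary 3.7

Every coordinate with $|\partial_jf(x_k)|>3\sigma$ receives the correct sign. Since $L\gamma\le2\sigma$, smoothness gives the pathwise bound
$$
f(x_{k+1})\le f(x_k)-\gamma\bigl(\|\nabla f(x_k)\|_1-7d\sigma\bigr).
$$
By the PL condition, the gap can increase only when it is at most $25d^2\sigma^2/\mu$, and then by at most $14d\sigma^2/L$. It therefore never exceeds
$$
\bar\Delta:=\Delta+25d^2\sigma^2/\mu+14d\sigma^2/L .
$$
Put $\bar\mu:=\mu\sigma/\sqrt{2\mu\bar\Delta}\le\mu$. At the start of every window,
$$
H\ge\min\{\|g\|_2^2,\sigma\|g\|_2\}\ge2\bar\mu\,(f(y)-f_*).
$$
Iterating (A.7) over $J=\lfloor T/W\rfloor$ windows gives
$$
\mathbb Ef(\hat x)-f_*\le\Delta e^{-\zeta\bar\mu J/\tilde L}+\frac{Cd\sigma^2h}{\bar\mu nW^2}.
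$$
Take the largest power of two $W$ for which $J\ge2\tilde L\log N/(\zeta\bar\mu)$. The first term is then at most $\Delta/N^2$, and the second is $O(\log^3N/(nT^2))$. ∎

### A.4 Proof of Proposition 3.8

Take $b$ from Lemma A.4, independent fair signs $\xi_i$, and $r=c_1\sigma/T$ for a small universal $c_1\le1/2$. Define
$$
f_i'(x):=x+\frac{b_i}2+\frac{\xi_i}2\min\{r,(2r-|x|)_+\}.
$$
The last term is $\frac12$-Lipschitz and bounded by $r/2$, so the instance has all the stated properties. Its minimizer is $x^*=-\frac r{2n}\sum_i\xi_i$.

Call component $i$ *hidden* if none of its $T$ thresholds lies within $3r$ of $b_i/2$. This has probability at least $1-CTr/\sigma\ge1/2$.

The signs returned by a hidden component do not depend on $\xi_i$, wherever it is queried. For $|x|\ge2r$, its derivative does not involve $\xi_i$. For $|x|<2r$, its derivative is within $3r$ of $b_i/2$.

Condition on the schedule, on $b$, on the algorithm's randomness, and on $\xi_i$ for every component that is not hidden. The output is then fixed, while the hidden $\xi_i$ remain independent fair signs. Hence
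$$
\mathbb E(\hat x-x^*)^2\ge\frac{r^2}{4n^2}\,\mathbb E\#\{i:i\text{ is hidden}\}\ge\frac{r^2}{8n}.
$$
Strong convexity gives $f(\hat x)-f_*\ge(\hat x-x^*)^2/4$. Some realization of $(b,\xi)$ therefore satisfies the claimed bound. ∎

### A.5 Proof of Theorem 4.1

Use the one-window notation with the new $q$ and $\eta$. Unbiasedness gives $\bar g=g$. Let
$$
V_{ij}:=\omega|\partial_jf_i(y)|+\tau,\qquad
\bar V:=\Bigl(\frac1n\sum_{i,j}V_{ij}^2\Bigr)^{1/2}\le\omega(\|g\|_2+\sigma_2)+\tau\sqrt d .
$$

For a fixed $v$ and a tree sequence, integration by parts gives, almost surely,
$$
\sum_{s<t}\bigl(q_j(v,u_s)-v\bigr)=-\int D_t(p)\,d_pq_j(v,p).
$$
By Lemma A.1 and Minkowski's inequality, this sum is centered and has root mean square at most $\sqrt{7h^3}\,(\omega|v|+\tau)$. The decomposition used in (A.2) now yields
$$
\|A_k\|_{\rm rms}\le\sqrt n\,\bigl(\sigma_2+\sqrt{7h^3}\,\bar V\bigr).
$$

Monotonicity and unbiasedness imply (A.3) as before. Since $|q_j(v,u)-v|\le\omega|v|+\tau$, we also have $|\beta_{l,j}|\le(1+\omega)|\delta_{l,j}|+2V_{i_lj}$. Each $i_l$ is marginally uniform, so Cauchy–Schwarz gives
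$$
\mathbb E\|\beta_l\|_2^2\le3(1+\omega)L^2R^2+6LR\bar V .
$$
The condition on $W$ implies $K\ge1+\omega$ and $\omega\sqrt{nh^3}\le\zeta K$. The martingale decomposition therefore gives $\|B_k\|_{\rm rms}\le C(KLR+\bar V)$. Since $q$ has linear growth, $M$ is finite. Using $KLR\le\zeta(K\|g\|_2+M)$ with $\zeta$ small, we obtain
$$
M\le CK(\zeta\|g\|_2+\nu),\qquad LR\le C\zeta(\|g\|_2+\nu),\qquad \nu:=\frac{\bar\sigma}{\sqrt n\,W}.
$$

Smoothness, (A.1) and Young's inequality now give
$$
\mathbb Ef(x_K)\le f(y)-\frac{\zeta}{2L}\bigl(\|g\|_2^2-C\nu^2\bigr),\qquad
\mathbb E\|\nabla f(x_k)\|_2^2\le C(\|g\|_2^2+\nu^2).
$$
Telescoping as in Section A.1 proves the first claim. Under the PL condition, each window multiplies the expected gap by at most $1-\zeta\mu/L$ and adds at most $C\zeta\nu^2/L$. Summing the geometric series proves the second claim. ∎
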